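\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\wtT}{\widetilde{T}}
\newcommand{\wtb}{\widetilde{b}}
\newcommand{\mrow}{\mu^{\mathrm{row}}}
\newcommand{\mcor}{\mu^{\mathrm{cor}}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Sharp lower bounds for the inverse of near Toeplitz matrices whose banded Toeplitz part has a vanishing symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the infinity norm of the inverse of a banded Toeplitz matrix of order $n$ can be made by changing its corners or its boundary rows, when the symbol has a zero on the unit circle. For $\mathrm{tridiag}(-1,\pm2,-1)$ and $n\ge4$, the infimum over the four corner entries is within $\frac14$ of $\frac{2-\sqrt2}{8}n(n-1)$, and the infimum over the first and last rows is exactly $\frac14\lfloor (n-1)^2/4\rfloor$. For a fixed symbol $a$ whose zeros on the circle have largest multiplicity $m\ge1$, and for modifications whose width is at least the half-bandwidth and is $o(n)$, the two infima are asymptotic to $\kappa_mM(a)n^m$ and $\rho_mM(a)n^m$. Here $M(a)$ is the mean of an explicit almost periodic sequence, $\rho_m=2/(4^mm!)$, and $\kappa_m$ depends only on $m$. We find $\kappa_m$ exactly for $m=1,2$ and for all sufficiently large $m$, and show that $\kappa_m\sim\sqrt{m/\pi}\,\rho_m$. For the central difference matrix of order $2p$, we also construct corners inside the band that reduce the norm, for large $n$, by a factor exponential in $p$.
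\end{abstract}

\section{Introduction}

Kurmanbek, Erlangga and Amanbek \cite{KEA1,KEA2} studied inverses of tridiagonal near-Toeplitz matrices in connection with the equation $u''=f(u)$ on $(0,L)$. After discretization with step $h$, the equation is solved by the iteration $\mathbf u^{k+1}=-h^2\wtT_n^{-1}f(\mathbf u^k)$. If $f$ has Lipschitz constant $L_c$, this iteration is a contraction when
\begin{equation}\label{eq:criterion}
h^2L_c\|\wtT_n^{-1}\|_\infty<1 .
\end{equation}
Their matrix is
\begin{equation}\label{eq:source}
\wtT_n=T_n+(\wtb-b)UU^T,\qquad T_n=\mathrm{tridiag}(-1,b,-1),
\end{equation}
where $U$ consists of the first and last columns of the identity. The Toeplitz part comes from the differential operator, and the corner entry $\wtb$ comes from the boundary conditions.

The bounds of \cite{KEA2} for $b=2$ have a notable consequence. The Toeplitz matrix has $\|T_n^{-1}\|_\infty\sim n^2/8$. For the non-dominant corner defined by $(2-\wtb)/(1-\wtb)=0.141n$, however, \cite[Theorem~3.4]{KEA2} gives $\|\wtT_n^{-1}\|_\infty<0.0745n^2$ for large $n$. Giving up diagonal dominance can therefore make the inverse smaller. In the other direction, \cite[Theorem~3.3]{KEA2} implies $\|\wtT_n^{-1}\|_\infty\ge n(n-2)/16$ for every $\wtb$. We ask how far this reduction can go when the boundary entries are arbitrary and the Toeplitz part is any band matrix.

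Let
\[
a(z)=\sum_{k=-d}^da_kz^k\not\equiv0,\qquad T_n=[a_{j-i}]_{i,j=1}^n,
\]
with complex coefficients, and let $w$ be an integer with $d\le w<n/2$. We define
\begin{align*}
\mrow_n&=\inf\big\{\|\wtT_n^{-1}\|_\infty:\ \wtT_n=T_n\text{ outside the first $w$ and last $w$ rows}\big\},\\
\mcor_n&=\inf\big\{\|\wtT_n^{-1}\|_\infty:\ \wtT_n=T_n\text{ outside the four $w\times w$ corner blocks}\big\}.
\end{align*}
Both infima run over nonsingular complex matrices, and $\mrow_n\le\mcor_n$. For $w=1$, the second class is obtained by replacing the scalar $\wtb-b$ in \eqref{eq:source} with an arbitrary $2\times2$ matrix between $U$ and $U^T$.

Throughout, \emph{$a$ is fixed and has at least one zero on the unit circle}. Let $m$ be the largest multiplicity of such a zero, and let $z_1,\dots,z_r$ be the zeros on the circle with multiplicity $m$. Put
\begin{equation}\label{eq:M}
\phi(k)=\sum_{l=1}^r\frac{m!}{z_l^m\,a^{(m)}(z_l)}\,z_l^k,\qquad
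M(a)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N|\phi(k)| .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for $d\le w=o(n)$,
\[
\mrow_n\sim\frac{2}{4^mm!}\,M(a)\,n^m,\qquad \mcor_n\sim\kappa_m\,M(a)\,n^m,
\]
where $\kappa_m$ depends only on $m$. Thus the positions of the zeros enter both optima through the same factor $M(a)$. No symmetry, positivity or winding number condition is needed.

Much is known about the inverse of a given matrix of this type. For unmodified Toeplitz matrices, limits of the $\ell^p$ norms of the inverses in the stable case are found in \cite{BGS}, and growth is related to the zeros of the symbol in \cite{AB,BG}. Hoskins and Ponzo \cite{HP} computed the infinity norm for central difference matrices. Yueh and Cheng \cite{YC} inverted tridiagonal Toeplitz matrices with four perturbed corners. The closest lower bound we know that is uniform in the corners is the one from \cite{KEA2} quoted above.

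Two of our constants are known from approximation theory. The number $2/(4^mm!)$ is the classical Chebyshev--Bernstein constant for approximating functions with $|f^{(m)}|\le1$ on $[0,1]$ by polynomials of degree less than $m$. The value that we obtain for $\kappa_m$ when $m$ is large is the height of the perfect B-spline of Louboutin and Schoenberg \cite{Sch}. Such heights, and the $L^1$ duality behind them, also occur in sharp Sobolev inequalities; see \cite{GS,Gar}. What we add is the reduction from an arbitrary symbol to a scalar approximation problem, and the analysis of the corner problem, in which the approximant must be a polynomial in two variables.

Section~\ref{sec:prelim} collects preliminary results. Section~\ref{sec:b2} treats $|b|=2$ for every $n\ge4$. Section~\ref{sec:general} proves the main theorem, and Section~\ref{sec:kappa} studies $\kappa_m$. Section~\ref{sec:examples} gives examples, including the range $|b|<2$, which \cite{KEA1,KEA2} do not cover.

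\section{Preliminary results}\label{sec:prelim}

We first express the two problems in terms of the inverse. Call an $n\times n$ matrix $G$ \emph{row-admissible} if
\begin{equation}\label{eq:row}
\sum_ka_kG_{i+k,j}=\delta_{ij}\qquad(w<i\le n-w,\quad 1\le j\le n),
\end{equation}
and \emph{corner-admissible} if, in addition,
\begin{equation}\label{eq:col}
\sum_ka_kG_{i,j-k}=\delta_{ij}\qquad(1\le i\le n,\quad w<j\le n-w).
\end{equation}
The left-hand sides are $(T_nG)_{ij}$ and $(GT_n)_{ij}$. An admissible matrix may be singular.

\begin{lemma}[Admissible Matrices]\label{lem:adm}
The numbers $\mrow_n$ and $\mcor_n$ are the minima of $\|G\|_\infty$ over the row-admissible and the corner-admissible matrices, respectively. If $a$ has real coefficients, then restricting $\wtT_n$ to be real does not change them.
\end{lemma}

\begin{proof}
A nonsingular $G$ satisfies \eqref{eq:row} exactly when rows $w+1,\dots,n-w$ of $G^{-1}$ are those of $T_n$. The same holds for \eqref{eq:col} and columns. It therefore suffices to show that nonsingular matrices are dense in each of the two affine spaces of admissible matrices.

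For real $\tau\ne0$, define $(Cu)_i=\sum_ka_ku_{i+k}$, where $u\in\mathbb C^n$ is extended by $u_{i+n}=\tau u_i$. The matrix $C$ agrees with $T_n$ outside the corner blocks. Its eigenvalues are the numbers $a(z)$ with $z^n=\tau$, so we can choose $\tau$ to make it nonsingular. If $G$ is admissible, then so is $(1-t)G+tC^{-1}$. The determinant of this matrix is a nonzero polynomial in $t$, and hence is nonzero for small $t>0$. For real $a$, first replace $G$ by its real part, which does not increase the norm.
\end{proof}

We use two standard facts about recurrences. If $\zeta\neq0$ is a zero of a Laurent polynomial $\sum_kf_kz^k$, and the degree of the polynomial $q$ is less than the multiplicity of $\zeta$, then $u_i=q(i)\zeta^i$ solves $\sum_kf_ku_{i+k}=0$. Conversely, every solution is a sum of such terms.

Put
\[
\chi(t)=\frac{t^{m-1}}{(m-1)!}\quad(t>0),\qquad \chi(t)=0\quad(t\le0).
\]
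Call a sequence $\eta$ on $\mathbb Z$ \emph{negligible} if $\sum_{|k|\le n}|\eta(k)|=O(n^{m-1})$. In that case the matrix $[\eta(i-j)]$ of order at most $n$ has infinity norm $O(n^{m-1})$.

\begin{lemma}[Fundamental Solution]\label{lem:fund}
There is a sequence $e$ on $\mathbb Z$ such that $\sum_ka_ke(i+k)=\delta_{i0}$ for all $i$, and $e-\chi\phi$ is negligible.
\end{lemma}

\begin{proof}
Let $1/a(z)=\sum_ke(k)z^{-k}$ be the Laurent expansion in a thin annulus $1<|z|<1+\delta$. Multiplying by $a(z)$ gives the first claim.

Expand $1/a$ in partial fractions. The Laurent polynomial part and the poles off the circle contribute summable sequences. For $|\zeta|=1$,
\[
(z/\zeta-1)^{-\nu}=\sum_{k\ge\nu}\binom{k-1}{\nu-1}\zeta^kz^{-k}.
\]
These coefficients are negligible if $\nu<m$. If $\nu=m$, they differ from $\chi(k)\zeta^k$ by a negligible sequence. Finally, the coefficient of $(z/z_l-1)^{-m}$ in $1/a$ is $m!/(z_l^ma^{(m)}(z_l))$.
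\end{proof}

A \emph{trigonometric sum} is a finite linear combination of sequences $\xi^k$ with $|\xi|=1$. The numbers $\xi$ are its frequencies.

\begin{lemma}[Mean Value]\label{lem:mean}
For every $\varepsilon>0$ there is a trigonometric sum $\psi$ such that $|\psi|\le1$, the product $\psi\phi$ is real, and $|\phi|-\varepsilon\le\psi\phi\le|\phi|$. Moreover, $\frac1N\sum_{k=s+1}^{s+N}|\phi(k)|\to M(a)$ uniformly in $s$, and $M(a)>0$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem, there is a real polynomial $q$ with
\[
(t+\varepsilon^2)^{-1/2}\le q(t)\le(t+\varepsilon^2/2)^{-1/2}\qquad(0\le t\le\sup|\phi|^2).
\]
Take $\psi=\overline\phi\,q(|\phi|^2)$. Then $|\psi|\le1$ and $\psi\phi\ge|\phi|^2/(|\phi|+\varepsilon)\ge|\phi|-\varepsilon$.

The averages of a trigonometric sum converge to its constant term, uniformly in $s$. Since $|\phi|$ is a uniform limit of trigonometric sums, its averages also converge uniformly. Lastly, $\phi(k)z_1^{-k}$ has a nonzero constant term, whose modulus is at most $M(a)$.
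\end{proof}

We close with known facts on B-splines and Chebyshev polynomials \cite{CS,DL}. For knots $t_0\le\dots\le t_s$ with $t_0<t_s$, the B-spline is the divided difference
\[
B(y\,|\,t_0,\dots,t_s)=s\,[t_0,\dots,t_s](\,\cdot-y)_+^{s-1}.
\]
The order in which the knots are listed does not matter.
\begin{enumerate}
\item[(F1)] $B$ is the probability density of $\sum_\nu\tau_\nu t_\nu$, where $(\tau_0,\dots,\tau_s)$ is uniformly distributed on the standard simplex. It is log-concave, and $B\le s/(t_s-t_0)$.
\item[(F2)] Suppose the knots are distinct. Every spline of degree $s-1$ with these simple knots that vanishes outside $[t_0,t_s]$ is a multiple of $B$. For $j\le s-2$, the derivative $B^{(j)}$ has exactly $j$ zeros in $(t_0,t_s)$.
\item[(F3)] The Chebyshev polynomials $\mathsf T_m(\cos\theta)=\cos m\theta$ and $\mathsf U_m(\cos\theta)=\sin((m+1)\theta)/\sin\theta$ have leading coefficients $2^{m-1}$ and $2^m$. On $[-1,1]$, the function $\sgn\mathsf U_m$ is orthogonal to all polynomials of degree less than $m$, and $\int_{-1}^1|\mathsf U_m|=2$.
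\end{enumerate}
Let $\Pi_x$ denote polynomial interpolation in $x$ at the zeros of $\omega(x)=\prod_{\nu=1}^m(x-x_\nu)$, in the Hermite sense at repeated zeros. Whenever $\chi$ has the derivatives that this requires, Newton's remainder formula gives
\begin{equation}\label{eq:newton}
(1-\Pi_x)\chi(x-y)=\frac{\omega(x)}{m!}\,B(y\,|\,x_1,\dots,x_m,x).
\end{equation}
The right-hand side is read as zero when $\omega(x)=0$.

\section{The case $|b|=2$}\label{sec:b2}

In this section, $T_n=\mathrm{tridiag}(-1,b,-1)$ with $b=\pm2$, $w=1$, and $n\ge4$. Conjugation by $\mathrm{diag}((-1)^i)$ followed by a change of sign exchanges $b$ and $-b$, so we take $b=2$.

We number rows and columns from $0$ to $N=n-1$, and put
\[
g_{ij}=\frac{\min(i,j)\,(N-\max(i,j))}{N},\qquad
q_i=\sum_jg_{ij}=\frac{i(N-i)}2,\qquad
H=\max_iq_i=\frac12\Big\lfloor\frac{N^2}4\Big\rfloor .
\]
The matrix $g$ is corner-admissible. Hence $G$ is row-admissible exactly when $G_{ij}-g_{ij}$ is affine in $i$. It is corner-admissible exactly when this difference is also affine in $j$.

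\subsection{Bounds for arbitrary boundary rows}

\begin{theorem}[Optimal Rows]\label{thm:rows2}
For $|b|=2$, $w=1$ and $n\ge4$,
\[
\mrow_n=\frac14\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
If $G$ is row-admissible, its row sums $u_i$ differ from $q_i$ by an affine function. Therefore
\[
\tfrac12\big(u_{\lfloor N/2\rfloor}+u_{\lceil N/2\rceil}\big)-\tfrac12(u_0+u_N)=H,
\]
and $\|G\|_\infty\ge H/2$.

For the converse, extend $q$ and the columns of $g$ piecewise linearly to $[0,N]$. Choose $t\in(0,N/2)$ with $q(t)=q(N-t)=H/2$. From each column of $g$, subtract the affine function that agrees with it at $t$ and $N-t$. The resulting matrix is row-admissible. The columns of $g$ are concave, so row $i$ of this matrix is nonnegative for $t\le i\le N-t$ and nonpositive otherwise. The sum of row $i$ is $q_i-H/2$, which has modulus at most $H/2$. Lemma~\ref{lem:adm} completes the proof.
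\end{proof}

For even $n$, this value is $n(n-2)/16$. The uniform lower bound from \cite{KEA2} thus remains true, and becomes sharp, when both boundary rows are free. For corners, its leading constant can be increased.

\subsection{Bounds for arbitrary corners}

\begin{theorem}[Optimal Corners]\label{thm:cor2}
For $|b|=2$, $w=1$ and $n\ge4$,
\[
-\frac18\le\mcor_n-\frac{2-\sqrt2}{8}\,n(n-1)\le\frac14 .
\]
\end{theorem}

\begin{proof}
Let $s_0=(2-\sqrt2)N/8$. Then
\begin{equation}\label{eq:s0}
4s_0^2-2Ns_0+N^2/8=0 .
\end{equation}

\noindent$\bullet$ Lower bound. Let $G$ be corner-admissible. Take its real part, and then average $G_{ij}$ with $G_{N-i,N-j}$. Neither step increases the norm, so we may assume that
\[
G_{ij}=g_{ij}-s+c\,(N-2i)(N-2j),\qquad s,c\in\mathbb R .
\]
The average of rows $0$ and $N$ is the constant row $-s$. Hence $\|G\|_\infty\ge n|s|$, which settles the case $s\ge s_0$.

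The average of rows $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ gives
\[
\|G\|_\infty\ge\Phi(s):=\sum_{j=0}^N\big|\tfrac12\min(j,N-j)-s\big| .
\]
For $s<0$ we have $\Phi(s)\ge\Phi(0)$, so it remains to consider $0\le s\le s_0$. For $t\ge0$, the sum $\sum_{j\ge0}(t-j)_+$ is the piecewise linear interpolant of the convex function $t(t+1)/2$ at the integers. Thus
\[
\Phi(s)=H-ns+2\sum_{j\ge0}(2s-j)_+\ge\frac{N^2-1}{8}-(N-1)s+4s^2 .
\]
Since $N\ge3$, we have $s_0\le(N-1)/8$, so the last expression decreases on $[0,s_0]$. By \eqref{eq:s0}, its value at $s_0$ is $ns_0-\frac18$.

\medskip
\noindent$\bullet$ Upper bound. Take $G_{ij}=g_{ij}-s_0$. Rows $0$ and $N$ have absolute sum $ns_0$. Any other row of $g$, extended piecewise linearly, is a tent function $g_i(y)$ of height $v\le N/4$. The moduli of its two slopes add up to $1$. The integral
\[
\int_0^N|g_i(y)-s_0|\,dy=N\int_0^1|vt-s_0|\,dt
\]
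is convex in $v$. It equals $Ns_0$ at $v=0$, and it equals $N^2/8-Ns_0+4s_0^2=Ns_0$ at $v=N/4$. Hence it is at most $Ns_0$.

The sum $\sum_j|g_{ij}-s_0|$ is $s_0$ plus the trapezoidal approximation to this integral. The trapezoidal rule is exact except on the at most two unit intervals inside which $g_i-s_0$ changes sign. On each of these, its error is at most a quarter of the modulus of the slope. Therefore $\|G\|_\infty\le ns_0+\frac14$, and Lemma~\ref{lem:adm} applies.
\end{proof}

The leading constant is $(2-\sqrt2)/8=0.0732\ldots$. In particular, no choice of the four corners improves on the constant $0.0745$ from the introduction by as much as two percent.

A simple symmetric matrix attains the leading constant. Let $\delta=(2+\sqrt2)/N=1/(4s_0)$. Give $\wtT_n$ the diagonal corners $2-\delta$ and the off-diagonal corners $-1-\delta$. Multiplying by the first and last rows verifies that
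\[
(\wtT_n^{-1})_{ij}=g_{ij}-s_0+\frac{(N-2i)(N-2j)}{4N(N+1)} .
\]
The last term has norm at most $n/8$, so $\|\wtT_n^{-1}\|_\infty=\frac{2-\sqrt2}{8}n^2+O(n)$.

\section{The case of a general symbol}\label{sec:general}

For a kernel $K$ on $[0,1]^2$, write $\|K\|=\sup_x\int_0^1|K(x,y)|\,dy$. Define
\begin{equation}\label{eq:kappa}
\rho_m=\frac{2}{4^mm!},\qquad \kappa_m=\min_P\|\chi(x-y)-P(x,y)\|,
\end{equation}
where $P$ runs over the polynomials of degree less than $m$ in each variable. We state the result first and prove its two halves in the subsections below.

\begin{theorem}[Sharp Asymptotics]\label{thm:main}
Let $a\not\equiv0$ be a fixed Laurent polynomial whose zeros on the unit circle have largest multiplicity $m\ge1$. Let $w=w_n$ satisfy $w_n\ge d$ and $w_n=o(n)$. Then
\[
\lim_{n\to\infty}\frac{\mrow_n}{n^m}=\rho_mM(a),\qquad
\lim_{n\to\infty}\frac{\mcor_n}{n^m}=\kappa_mM(a).
\]
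\end{theorem}

We abbreviate $M=M(a)$.

\subsection{The upper bounds}

Let $P(x,y)$ be a polynomial of degree less than $m$ in $x$, whose coefficients are functions of bounded variation in $y$. Put $K(x,y)=\chi(x-y)-P(x,y)$ and
\begin{equation}\label{eq:construction}
G_{ij}=e(i-j)-n^{m-1}P(i/n,j/n)\,\phi(i-j).
\end{equation}
Each $z_l$ has multiplicity $m$, so the last term solves the homogeneous form of \eqref{eq:row}. Hence $G$ is row-admissible. If $P$ is also a polynomial of degree less than $m$ in $y$, then $G$ is corner-admissible for the same reason. By Lemma~\ref{lem:fund},
\[
\sum_j|G_{ij}|=n^{m-1}\sum_j|K(i/n,j/n)|\,|\phi(i-j)|+O(n^{m-1}),
\]
uniformly in $i$.

Given $\varepsilon>0$, choose $\ell$ so that the average of $|\phi|$ over any $\ell$ consecutive integers is at most $M+\varepsilon$. Split the last sum into blocks of length $\ell$, and bound $|K|$ by its supremum on each block. The supremum and the variation of $K(x,\cdot)$ are bounded uniformly in $x$. The sum is therefore at most $(M+\varepsilon)n\|K\|+O(\ell)$, and
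\[
\limsup_{n\to\infty}n^{-m}\|G\|_\infty\le M\|K\| .
\]

For corners, take a minimizer $P$ in \eqref{eq:kappa}. For rows, take $P=\Pi_x\chi(x-y)$, with nodes at the zeros of $\omega(x)=2\cdot4^{-m}\mathsf T_m(2x-1)$. Then \eqref{eq:newton} and (F1) give $\|K\|=\max_{[0,1]}|\omega|/m!=\rho_m$. Both upper bounds now follow from Lemma~\ref{lem:adm}.

\subsection{The lower bounds}

An admissible matrix may contain homogeneous solutions belonging to every zero of $a$, with coefficients that depend on $n$. We remove the unwanted ones exactly, by an operation of norm close to $1$. It is the usual averaging of almost periodic sequences, corrected so that no estimate of those coefficients is needed.

\begin{lemma}[Filter]\label{lem:filter}
Let $Z\subset\mathbb C\setminus\{1\}$ be finite, let $\nu\ge1$ be an integer, and let $\varepsilon>0$. There is a polynomial $F(z)=\sum_tf_tz^t$ with $F(1)=1$ and $\sum_t|f_t|\le1+\varepsilon$ that vanishes to order at least $\nu$ at each point of $Z$.
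\end{lemma}

\begin{proof}
Write $\prod_{\zeta\in Z}\big(\frac{z-\zeta}{1-\zeta}\big)^\nu=1+(1-z)R(z)$, where $R$ is a polynomial. Multiplying by $(1+z+\dots+z^{\ell-1})/\ell$ gives
\[
F(z)=\frac{1+z+\dots+z^{\ell-1}}{\ell}+\frac{(1-z^\ell)R(z)}{\ell}.
\]
This has the required properties when $\ell$ is large.
\end{proof}

\begin{lemma}[Reduction]\label{lem:reduction}
Let $0<\varepsilon<M$. There are an integer $D$ and a constant $C$, depending only on $a$ and $\varepsilon$, with the following property. If $N=n-2w-2D\ge1$ and $G$ is row-admissible, then
\begin{equation}\label{eq:reduction}
(M-\varepsilon)\,\big\|[\chi(i-j)-P_{ij}]_{i,j=1}^N\big\|_\infty\le(1+\varepsilon)^2\|G\|_\infty+Cn^{m-1}
\end{equation}
for some array $P_{ij}$ that is a polynomial of degree less than $m$ in $i$ for each $j$. If $G$ is corner-admissible, then $P_{ij}$ can be taken to be a polynomial of degree less than $m$ in each of $i$ and $j$.
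\end{lemma}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:mean}. Let $Z$ consist of all products $\xi\zeta\ne1$, where $\xi$ is a frequency of $\psi$ and $\zeta\ne0$ is a zero of $a$. Take $F$ from Lemma~\ref{lem:filter} with $\nu=2d$, which bounds the multiplicity of each such $\zeta$. Put $D=d+\deg F$.

For an $n\times n$ matrix $X$, define the $N\times N$ matrix
\[
(\mathcal FX)_{ij}=\sum_{s,t}f_sf_t\,\psi(i+s-j+t)\,X_{i+s,\,j-t},\qquad w+D<i,j\le n-w-D .
\]
The infinity norm does not increase when we pass to a submatrix or multiply entries by numbers of modulus at most $1$. Hence
\begin{equation}\label{eq:Fnorm}
\|\mathcal FG\|_\infty\le(1+\varepsilon)^2\|G\|_\infty .
\end{equation}
Write $G_{ij}=e(i-j)-W_{ij}$. We apply $\mathcal F$ to the two parts separately.

\medskip
\noindent$\bullet$ The homogeneous part. By \eqref{eq:row}, on the range $w+d<i\le n-w-d$ each column of $W$ is a sum of terms $q(i)\zeta^i$. Here $\zeta\neq0$ is a zero of $a$, and $\deg q$ is less than its multiplicity. Multiplication by $\psi(i-j)$ turns these into terms $q(i)(\xi\zeta)^i$. The sum over $s$ annihilates all terms with $\xi\zeta\ne1$. If $\xi\zeta=1$, then $|\zeta|=1$, and so $\deg q<m$. Therefore $(\mathcal FW)_{ij}$ is a polynomial of degree less than $m$ in $i$.

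If \eqref{eq:col} also holds, then on the same range of $j$ each row of $W$ is a sum of terms $q(j)\zeta^{-j}$. Multiplication by $\psi(i-j)$ produces terms $q(j)(\xi\zeta)^{-j}$, and the sum over $t$ annihilates those with $\xi\zeta\ne1$. So $(\mathcal FW)_{ij}$ is also a polynomial of degree less than $m$ in $j$. By Lagrange interpolation, it is then a polynomial in $(i,j)$ with these degrees.

\medskip
\noindent$\bullet$ The fundamental solution. The image of $[e(i-j)]$ is $[e'(i-j)]$, where
\[
e'(k)=\sum_{s,t}f_sf_t\,(\psi e)(k+s+t).
\]
Up to a negligible sequence, $\psi e$ equals $\chi\psi\phi$. Moreover,
\[
\psi(k)\phi(k)=M'+\sum_{\zeta\in Z}c_\zeta\zeta^k,\qquad M'\ge M-\varepsilon .
\]
For $k>0$, the filter annihilates each sequence $\chi(k)\zeta^k$ with $\zeta\in Z$. Since $F(1)=1$, it changes $\chi(k)$ only by a polynomial of degree at most $m-2$, which is zero if $m=1$. For $k\le-2\deg F$, all the values $\chi(k+s+t)$ vanish. Thus $e'-M'\chi$ is negligible.

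\medskip
Put $P=\mathcal FW/M'$. We have shown that $\mathcal FG$ differs from $M'[\chi(i-j)-P_{ij}]$ by a matrix of norm $O(n^{m-1})$ that does not depend on $G$. Shifting both indices by $w+D$ and using \eqref{eq:Fnorm} gives \eqref{eq:reduction}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In Lemma~\ref{lem:reduction} we have $N/n\to1$, and $\varepsilon$ is arbitrary. It suffices to show that the norm on the left of \eqref{eq:reduction} is at least $(\rho_m-o(1))N^m$ for rows and $(\kappa_m-o(1))N^m$ for corners, uniformly in $P$.

\medskip
\noindent$\bullet$ Case 1: rows. For $1\le i\le N$, the row sum $u(i)=\sum_{j=1}^N(\chi(i-j)-P_{ij})$ is a polynomial of degree $m$ with leading coefficient $1/m!$. Choose $i_0,\dots,i_m\in\{1,\dots,N\}$ with $i_\nu/N\to t_\nu=\frac12(1+\cos(\nu\pi/m))$. The $m$-th divided difference of $u$ gives
\[
\frac1{m!}\le\max_i|u(i)|\sum_\nu\prod_{k\ne\nu}|i_\nu-i_k|^{-1}.
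\]
The divided difference of $\mathsf T_m(2x-1)$ at the points $t_\nu$ shows that $\sum_\nu\prod_{k\ne\nu}|t_\nu-t_k|^{-1}=4^m/2$. Hence $\max_i|u(i)|\ge(\rho_m-o(1))N^m$.

\medskip
\noindent$\bullet$ Case 2: corners. Let $\mathcal X$ be the finite-dimensional space spanned by $\chi(x-y)$ and the polynomials of degree less than $m$ in each variable. On $\mathcal X$, the seminorms
\[
\|K\|_{(N)}=\max_{1\le i\le N}\frac1N\sum_{j=1}^N|K(i/N,j/N)|
\]
converge pointwise to the norm $\|K\|$. Indeed, the Riemann sums converge uniformly in $x$, and $\int_0^1|K(x,y)|\,dy$ is continuous in $x$. All these seminorms are bounded by the supremum norm, so they are equicontinuous, and the convergence is uniform on the unit sphere of $\mathcal X$. Consequently $\|K\|_{(N)}\ge(1-o(1))\|K\|$ uniformly on $\mathcal X$.

Now $\chi(i-j)-P_{ij}=N^{m-1}K(i/N,j/N)$ for a kernel $K$ of the form in \eqref{eq:kappa}. The matrix therefore has norm $N^m\|K\|_{(N)}\ge(\kappa_m-o(1))N^m$.
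\end{proof}

\section{The constant $\kappa_m$}\label{sec:kappa}

The ratio $\kappa_m/\rho_m$ measures the cost of using only the corners instead of whole rows. Put
\[
\lambda_m=2^{m-1}\sum_{|k|\le m/2}(-1)^k\cos^m\frac{k\pi}{m+1},\qquad L_m=1+\log(\pi(m+1)).
\]

\begin{theorem}[Corner Constant]\label{thm:kappa}
We have $\kappa_1=\frac12$ and $\kappa_2=\frac{2-\sqrt2}{8}$. Moreover,
\[
\kappa_m\ge\lambda_m\rho_m\quad(m\ge1),\qquad \kappa_m\le\max\{\lambda_m,\,24L_m\}\,\rho_m\quad(m\ge4).
\]
For all sufficiently large $m$, and in particular for $m\ge10^6$,
\[
\kappa_m=\lambda_m\rho_m=\frac{1}{2^mm!}\sum_{|k|\le m/2}(-1)^k\cos^m\frac{k\pi}{m+1}.
\]
Finally, $\kappa_m/\rho_m\sim\sqrt{m/\pi}$ as $m\to\infty$.
\end{theorem}

Since $\lambda_2\rho_2=\frac1{16}<\kappa_2$, the exact formula does not hold for every $m$. We have not tried to optimize the threshold $10^6$.

Let $y_k=\cos\frac{k\pi}{m+1}$ for $0\le k\le m+1$, and let $B_m=B(\,\cdot\,|\,y_0,\dots,y_{m+1})$. Let $\Pi_y$ denote interpolation in $y$ at $y_1,\dots,y_m$, the zeros of $\mathsf U_m$. We need three estimates, which are proved in Appendix~\ref{app}.

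\begin{lemma}\label{lem:est}
\begin{enumerate}
\item[(i)] $B_m(0)\ge\sqrt{(m+2)/6}$, and $B_m(0)\sim\sqrt{m/\pi}$ as $m\to\infty$.
\item[(ii)] If $m\ge4$, then $B_m(x)\le B_m(0)(1-x^2)$ on $[-1,1]$.
\item[(iii)] If $g$ is a continuous unimodal probability density on $[-1,1]$ with $g\le m+1$, then $\int_{-1}^1|\Pi_yg|\le6L_m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
We work on $[-1,1]^2$. This multiplies the minimum in \eqref{eq:kappa} by $2^m$, so we put $\rho=2^m\rho_m=2^{1-m}/m!$.

\medskip
\noindent$\bullet$ Lower bound. Let $\sigma=(-1)^m\sgn\mathsf U_m$, and consider the perfect B-spline \cite{Sch}
\[
S(x)=\int_{-1}^1\chi(x-y)\sigma(y)\,dy .
\]
It is a spline of degree $m$ with simple knots $y_0,\dots,y_{m+1}$. By (F3), it vanishes outside $[-1,1]$, and
\[
\int_{-1}^1S=\frac1{m!}\int_{-1}^1(1-y)^m\sigma(y)\,dy=\frac{1}{2^mm!}\int_{-1}^1|\mathsf U_m|=\rho .
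\]
Hence $S=\rho B_m$ by (F2). Also,
\[
S(0)=\int_0^1\frac{y^{m-1}}{(m-1)!}\sgn\mathsf U_m(y)\,dy=\frac1{m!}\Big(1+2\sum_{1\le k\le m/2}(-1)^ky_k^m\Big),
\]
so $B_m(0)=\lambda_m$. For every kernel $K=\chi(x-y)-P$ as in \eqref{eq:kappa}, (F3) gives
\[
\int_{-1}^1|K(0,y)|\,dy\ge\Big|\int_{-1}^1K(0,y)\sigma(y)\,dy\Big|=\lambda_m\rho .
\]

\noindent$\bullet$ Upper bound. Let $m\ge4$, and let $\Pi_x$ denote interpolation at the zeros $x_1,\dots,x_m$ of the monic polynomial
\[
\omega(x)=2^{3-m}x^2\,\mathsf T_{m-2}(x),\qquad\text{for which}\quad |\omega(x)|/m!\le4\rho x^2\quad(|x|\le1).
\]
The origin is a double node for even $m$ and a triple node for odd $m$. This is allowed because $\chi\in C^{m-2}$. The factor $x^2$ will keep the interpolation in $x$ from raising the maximum at $x=0$.

The function $P=\Pi_y\Pi_x\chi(x-y)$ is a polynomial of degree less than $m$ in each variable, and
\[
K=\chi(x-y)-P=\underbrace{(1-\Pi_y)\chi(x-y)}_{K_1}+\underbrace{\Pi_y(1-\Pi_x)\chi(x-y)}_{K_2}.
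\]
Since $\chi(x-y)=(x-y)^{m-1}/(m-1)!+(-1)^m\chi(y-x)$, formula \eqref{eq:newton} with the variables exchanged gives
\[
K_1(x,y)=\frac{(-1)^m\mathsf U_m(y)}{2^mm!}\,B(x\,|\,y_1,\dots,y_m,y).
\]
Thus $|K_1(x,y)|=\sigma(y)K_1(x,y)$. By (F3) and Lemma~\ref{lem:est}(ii),
\[
\int_{-1}^1|K_1(x,y)|\,dy=S(x)\le\rho\lambda_m(1-x^2).
\]

If $x$ is a node, then $K_2(x,\cdot)=0$. Otherwise \eqref{eq:newton} gives $K_2(x,\cdot)=\omega(x)\Pi_yg/m!$, where $g=B(\,\cdot\,|\,x_1,\dots,x_m,x)$ is continuous. Its knots span an interval of length at least $2\cos\frac{\pi}{2(m-2)}\ge\sqrt2$. By (F1), Lemma~\ref{lem:est}(iii) applies to $g$, so $\int_{-1}^1|K_2(x,y)|\,dy\le24\rho L_mx^2$. Adding the two bounds,
\[
\int_{-1}^1|K(x,y)|\,dy\le\rho\big(\lambda_m(1-x^2)+24L_mx^2\big)\le\rho\max\{\lambda_m,24L_m\}.
\]

\noindent$\bullet$ The remaining claims. For $m\ge10^6$ we have $\sqrt{(m+2)/6}>24L_m$. The exact formula and the asymptotics therefore follow from Lemma~\ref{lem:est}(i). For $m=1$, the choice $P=\frac12$ attains the lower bound $\lambda_1\rho_1=\frac12$. The symbol $2-z-z^{-1}$ has $m=2$ and $M=1$, so $\kappa_2$ is obtained by comparing Theorems~\ref{thm:cor2} and~\ref{thm:main}.
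\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The fixed-point criterion}

Table~\ref{tab} evaluates the formulas of Section~\ref{sec:b2}. With $h\sim L/n$, the limiting threshold for $L^2L_c$ in \eqref{eq:criterion} is $8$ for the Toeplitz matrix, $8+4\sqrt2$ for the best corners, and $16$ for the best boundary rows. Above the last value, no choice of the first and last rows satisfies \eqref{eq:criterion} for large $n$. These are limits of the criterion, which is only a sufficient condition for convergence. Different boundary rows also represent different boundary conditions.

\begin{table}[ht]
\centering
\caption{The Toeplitz norm and the two infima for $|b|=2$ and $w=1$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$n$ & $\|T_n^{-1}\|_\infty$ & interval containing $\mcor_n$ & $\mrow_n$\\
\midrule
10 & 15 & $[6.46,\ 6.85]$ & 5\\
50 & 325 & $[179.27,\ 179.65]$ & 150\\
100 & 1275 & $[724.78,\ 725.17]$ & 612.5\\
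\bottomrule
\end{tabular}
\end{table}

\subsection{The case $|b|<2$}

When the Toeplitz part is not diagonally dominant, the optimal constant depends on the arithmetic of $b$.

\begin{corollary}
Let $T_n=\mathrm{tridiag}(-1,2\cos\theta,-1)$ with fixed $\theta\in(0,\pi)$, and let $1\le w=o(n)$. Then
\[
\lim_{n\to\infty}\frac{\mrow_n}{n}=\lim_{n\to\infty}\frac{\mcor_n}{n}=
\begin{cases}
\dfrac{1}{\pi\sin\theta}&\text{if $\theta/\pi$ is irrational},\\[3mm]
\dfrac{\cot(\pi/(2q))}{2q\sin\theta}&\text{if $\theta/\pi$ has denominator $q$ in lowest terms}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $m=1$, $\rho_1=\kappa_1=\frac12$, and $\phi(k)=-\sin k\theta/\sin\theta$. In the first case, the mean of $|\sin k\theta|$ is $2/\pi$ by equidistribution. In the second, it is $\frac1q\sum_{k=0}^{q-1}\sin\frac{k\pi}q=\frac1q\cot\frac{\pi}{2q}$.
\end{proof}

\subsection{Central differences of higher order}

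Let $a(z)=(2-z-z^{-1})^p$ and $w=p$. Then $m=2p$ and $M(a)=1$. The formula of \cite{HP} gives $\|T_n^{-1}\|_\infty\sim(n/2)^m/m!$. Hence Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:gain}
\lim_{n\to\infty}\frac{\mrow_n}{\|T_n^{-1}\|_\infty}=2^{1-2p},\qquad
\lim_{n\to\infty}\frac{\mcor_n}{\|T_n^{-1}\|_\infty}=2^{1-2p}\,\frac{\kappa_{2p}}{\rho_{2p}} .
\end{equation}
By Theorem~\ref{thm:kappa}, the second limit is asymptotic to $2^{1-2p}\sqrt{2p/\pi}$ as $p\to\infty$. For the pentadiagonal beam matrix ($p=2$), boundary rows can reduce the leading term $n^4/384$ to $n^4/3072$, and no further.

An exponential reduction is possible even without leaving the band. For $p=1$, the matrix constructed below is \eqref{eq:source} with a non-dominant corner.

\begin{theorem}[Corners Inside the Band]\label{thm:band}
Let $a(z)=(2-z-z^{-1})^p$ with fixed $p\ge1$. For all large $n$ there is a real nonsingular matrix $\wtT_n$, equal to $T_n$ outside the two diagonal $p\times p$ corner blocks, such that
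\[
\limsup_{n\to\infty}\frac{\|\wtT_n^{-1}\|_\infty}{\|T_n^{-1}\|_\infty}\le7p\,2^{-p}.
\]
\end{theorem}

\begin{proof}
Put $c=1/\sqrt2$, and put $x_i=(2i-n-1)/n$ for $i\in\mathbb Z$. Let $V_\pm$ be the space of polynomials of degree less than $m=2p$ that are divisible by $(x\pm c)^p$. These two spaces are complementary, and each has dimension $p$.

Extend a vector $(u_1,\dots,u_n)$ to the left by the element of $V_+$ that takes the values $u_i$ at $x_i$ for $1\le i\le p$. Extend it to the right in the same way, using $V_-$ and the last $p$ entries. For large $n$, both extensions exist and are unique. Define $(\wtT_nu)_i=\sum_ka_ku_{i+k}$ for $1\le i\le n$. This changes only the two diagonal corner blocks of $T_n$.

The polynomial $E(k)=(-1)^p\binom{k+p-1}{2p-1}$ vanishes at the integers with $|k|<p$. The fundamental solution constructed in Lemma~\ref{lem:fund} equals $E(k)$ for $k>-p$ and vanishes for $k<p$. Write $E(i-j)=E_j^+(x_i)+E_j^-(x_i)$ with $E_j^\pm\in V_\pm$, and put
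\[
G_{ij}=e(i-j)-E_j^+(x_i)\qquad(i\in\mathbb Z,\quad 1\le j\le n).
\]
This equals $-E_j^+(x_i)$ for $i\le p$ and $E_j^-(x_i)$ for $i>n-p$. So each column obeys the extension rule, and $[G_{ij}]_{i,j=1}^n=\wtT_n^{-1}$.

Write $(x-y)^{m-1}=\Sigma_+(x,y)+\Sigma_-(x,y)$ with $\Sigma_\pm(\cdot,y)\in V_\pm$. Let $\Sigma=-\Sigma_+$ for $x\le y$ and $\Sigma=\Sigma_-$ for $x>y$. The spaces $V_\pm$ do not depend on $n$, so uniformly in $1\le i,j\le n$,
\[
G_{ij}=\frac{(-1)^p(n/2)^{m-1}}{(m-1)!}\big(\Sigma(x_i,x_j)+O(1/n)\big).
\]
The upper limit in the theorem is therefore at most $2m\sup_{[-1,1]^2}|\Sigma|$.

To bound $\Sigma$, put $\alpha=(c+x)(c-y)/(2c)$ and $\beta=(c-x)(c+y)/(2c)$. On $[-1,1]^2$,
\[
\alpha-\beta=x-y,\qquad |\alpha\beta|\le\tfrac18,\qquad \alpha^2-\beta^2=(x-y)\big(\tfrac12-xy\big)/c .
\]
In the binomial expansion of $(\alpha-\beta)^{m-1}$, the terms containing $\alpha^k$ with $k\ge p$ form $\Sigma_+$, and the others form $\Sigma_-$. If $|\alpha|\le|\beta|$, then
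\[
|\Sigma_+|\le2^{m-2}|\alpha\beta|^{(m-1)/2}\le2^{-(m+1)/2}.
\]
The same bound holds for $\Sigma_-$ if $|\beta|\le|\alpha|$. When $xy\le\frac12$, the formula for $\alpha^2-\beta^2$ thus gives $|\Sigma|\le2^{-(m+1)/2}$. When $xy>\frac12$, we have $|x-y|<\frac12$, so both $|\Sigma_+|$ and $|\Sigma_-|$ are at most $2^{-(m+1)/2}+2^{1-m}$. In all cases $|\Sigma|\le\frac74\,2^{-p}$, which proves the theorem.
\end{proof}

\section{Conclusion}

For every fixed banded symbol with a zero on the unit circle, we have found the leading term of the smallest inverse norm obtainable from boundary rows or corners of width $d\le w=o(n)$. It is the product of $M(a)n^m$ and a constant that depends only on $m$ and on the type of modification. For the Toeplitz part studied in \cite{KEA2}, the constant $\frac18$ can be lowered to $\frac{2-\sqrt2}{8}$ by corners and to $\frac1{16}$ by rows, and neither value can be improved.

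Two questions remain. For $3\le m<10^6$, we have characterized $\kappa_m$ by \eqref{eq:kappa} and bounded it, but we have not given a closed form throughout this range. For central differences with corners inside the band, \eqref{eq:gain} and Theorem~\ref{thm:band} place the best ratio between $4^{-p}$ and $2^{-p}$, up to factors polynomial in $p$. We do not know the correct base.

\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app}

\subsection{Part (i)}

The density $B_m$ is even and log-concave, so its maximum is $B_m(0)$. By (F1), it is the density of
\[
X=\frac{\sum_{k=0}^{m+1}y_k\xi_k}{\sum_{k=0}^{m+1}\xi_k},
\]
where the $\xi_k$ are independent standard exponential variables. We have $\sum y_k=0$ and $\sum y_k^2=(m+3)/2$. The second moments of the uniform distribution on the simplex give
\[
\operatorname{Var}X=\frac{\sum y_k^2}{(m+2)(m+3)}=\frac1{2(m+2)} .
\]
A density bounded by $\lambda$ has variance at least $1/(12\lambda^2)$. This proves the inequality.

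For the asymptotics, we use the familiar Gaussian limit of B-splines (compare \cite{CS}). By Lyapunov's central limit theorem and the law of large numbers, $\sqrt{2m}\,X$ converges in distribution to a standard normal variable. Its densities $f_m$ are nonincreasing on $(0,\infty)$, so they converge to the normal density at every $t>0$. Log-concavity gives
\[
f_m(t)\le f_m(0)\le f_m(t)^2/f_m(2t)
\]
for fixed $t>0$ and large $m$. Letting $m\to\infty$ and then $t\to0$ shows that $f_m(0)\to(2\pi)^{-1/2}$. Hence $B_m(0)=\sqrt{2m}\,f_m(0)\sim\sqrt{m/\pi}$.

\subsection{Part (ii)}

Let $m\ge4$. By (F2), the functions $B_m'$, $B_m''$ and $B_m'''$ have exactly one, two and three zeros in $(-1,1)$. All three vanish at $\pm1$. Let $\pm v$ be the zeros of $B_m''$, with $v>0$. Since $B_m'$ is negative on $(0,1)$ and vanishes at both ends, $B_m''$ is negative on $(0,v)$ and positive on $(v,1)$. By Rolle's theorem, $B_m'''$ has a zero in each of $(-1,-v)$ and $(v,1)$. Its third zero is $0$. Hence $B_m''$ increases on $[0,v]$.

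Put $\Delta(x)=B_m(0)(1-x^2)-B_m(x)$. Then $\Delta''=-2B_m(0)-B_m''$ decreases on $[0,v]$ and is negative on $[v,1]$. So there is a $t\in[0,v]$ such that $\Delta$ is convex on $[0,t]$ and concave on $[t,1]$. Since $\Delta(0)=\Delta'(0)=0$, we have $\Delta\ge0$ on $[0,t]$. Since $\Delta(t)\ge0$ and $\Delta(1)=0$, we also have $\Delta\ge0$ on $[t,1]$. Evenness completes the proof.

\subsection{Part (iii)}

Let $\theta_k=k\pi/(m+1)$ and $h_k=\sin\theta_k/(m+1)$. Let $\ell_k$ be the Lagrange polynomial of the node $y_k$. We have $|\mathsf U_m'(y_k)|=(m+1)/\sin^2\theta_k$ and
\[
\frac{\sin\theta_k}{\cos\theta-\cos\theta_k}=\frac12\Big(\cot\frac{\theta_k+\theta}2+\cot\frac{\theta_k-\theta}2\Big).
\]
Substituting $y=\cos\theta$, and then $t=\theta_k\pm\theta$, we obtain by periodicity
\begin{align*}
\int_{-1}^1|\ell_k|
&=h_k\int_0^\pi\frac{|\sin((m+1)\theta)|\,\sin\theta_k}{|\cos\theta-\cos\theta_k|}\,d\theta
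\le h_k\int_0^\pi|\sin((m+1)t)|\cot\frac t2\,dt\\
&\le2h_k\int_0^\pi\min\{m+1,1/t\}\,dt=2L_mh_k .
\end{align*}
By concavity of the sine on $[0,\pi]$, both gaps next to $y_k$ satisfy
\[
|y_{k\pm1}-y_k|=2\sin\frac{\theta_k+\theta_{k\pm1}}2\,\sin\frac{\pi}{2(m+1)}\ge h_k .
\]
Fix a gap that contains a maximum point of $g$. If $y_k$ is not an endpoint of this gap, then $h_kg(y_k)$ is at most the integral of $g$ over the gap next to $y_k$ on the side of the maximum. These gaps are distinct for different $k$. Each of the at most two remaining nodes contributes at most $\sup g/(m+1)\le1$. Hence $\sum_kh_kg(y_k)\le3$, and
\[
\int_{-1}^1|\Pi_yg|\le\sum_{k=1}^mg(y_k)\int_{-1}^1|\ell_k|\le6L_m .
\]

\end{document}
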